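# Topological Coded Distributed Computing under a Switch Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the topological coded distributed computing problem of Wan, Ji and Caire, in which $K$ servers shuffle the intermediate values of a MapReduce job through switches that only copy and forward. Each file is mapped $r$ times on average, and each output is computed by $s$ servers. Their theorem gives the minimum max-link communication load $D^\star(r)$ when the network is unconstrained. We ask how many $t$-port switches are needed to reach the load $(1+\epsilon)D^\star(r)$, where $4\le t\le K$, $0\le\epsilon\le1$, and $r<K$ is an integer. The answer is
$$\Theta\Big(\frac Kt\Big(1+\log_t\min\Big\{\frac1\epsilon,\frac K{r+s}\Big\}\Big)\Big)$$
in two cases: for $\epsilon=0$ and every $r$, and for every $\epsilon$ when $r\ge K^\gamma$ with $\gamma>0$ fixed. In the second case, a new topology and a new coded shuffle reach any fixed $\epsilon>0$ with $O(K/t)$ switches, whereas a fat-tree uses $\Theta((K/t)\log_tK)$. The converse holds for all topologies and file assignments, and for nonlinear codes.

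## I. Introduction

Large data sets are routinely processed on clusters by frameworks such as MapReduce [1], and the exchange of intermediate values among the servers is often the slowest part of a job. Building on coded caching [2], Li et al. [3] showed that this traffic can be traded for computation. Mapping each file at $r$ servers creates coded multicast opportunities, and they determined the resulting minimum load on a common bus.

Later works replaced the bus by server racks [4], switch networks [5] and rings [6]. The closest to this paper is the work of Wan, Ji and Caire [5]. They found the minimum $D^\star(r)$, over all switch networks, of the load on the busiest link. They also attained it on the $t$-ary fat-tree of [7], which holds up to $t^3/4$ servers.

The theorem in [5] puts no limit on the network. If the number of ports $t$ is fixed and the number of servers $K$ grows, the fat-tree must be deepened, and it uses $\Theta((K/t)\log_tK)$ switches. Merely attaching the servers takes only $K/t$. For uncoded traffic a logarithmic factor comes from path lengths, since most servers are far from one another [8]. Recent counterexamples to the undirected multiple-unicast conjecture show that coding can beat path-length bounds [9], even by a logarithmic factor [10]. Those codes compute at intermediate nodes, which the switches of [5] cannot do.

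We keep the model of [5] and add a switch budget to its tradeoff. To our knowledge this refined tradeoff has not been characterized before. With $s$ denoting the number of servers that compute each output, our contributions are as follows.

- We strengthen the converse of [5]. The load $(1+\epsilon)D^\star(r)$ requires at least $\frac K{22t}\big(1+\log_t\min\{\frac1\epsilon,\frac K{r+s}\}\big)$ switches. For $\epsilon=0$, a pruned fat-tree meets this bound within an absolute constant factor.
- Our main contribution is a topology and a coded shuffle that meet the converse for every $\epsilon\in[0,1]$ when $r\ge K^\gamma$, within a factor depending only on $\gamma$. For fixed $\gamma$ and $\epsilon>0$, the logarithmic factor of the fat-tree disappears.
- We show that some condition on $r$ is needed for this saving. For fixed $r$, $s$, $t$ and small enough $\epsilon$, the number of switches is $\Omega(K\log K)$.

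*Notation convention:* We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for bitwise XOR. In Sections II and III, constants hidden by $O(\cdot)$ are absolute unless some parameters are declared fixed.

## II. System Model

### A. Coded Distributed Computing Problem in [3]

There are $K$ servers, $N$ files and $Q$ outputs. Each pair of an output and a file has an intermediate value of $T$ bits, and these values are independent and uniform. The outputs are divided equally among the $s$-subsets of servers. Thus each server computes a fraction $s/K$ of the outputs, and two given servers share a fraction $\frac{s(s-1)}{K(K-1)}\le s^2/K^2$.

The *size* $\|\cdot\|$ of a collection of bits is their number divided by $QNT$. As in [3], [5], a scheme may take $N$ and $T$ to be suitably large and divisible.

*Map phase.* Server $k$ maps a set $\mathcal M_k$ of files and learns all their intermediate values. With $\mu_k=|\mathcal M_k|/N$, the computation load is $r=\sum_k\mu_k$. We consider the corner points $r\in[K-1]$. A scheme with a smaller computation load is also admissible, since additional files can be mapped and ignored.

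*Shuffle phase.* Each server sends bits that are arbitrary functions of the values it has mapped.

*Reduce phase.* Each server must recover, without error, all intermediate values of its outputs. The values that server $k$ is missing have size $a_k=\frac sK(1-\mu_k)$.

We use two facts from [3, Theorem 2 and Section V], which are also reviewed in [5, Section II-A]. First, in every valid scheme the bits sent have total size at least
$$L^\star(r)=\sum_{i=\max\{r+1,s\}}^{\min\{r+s,K\}}\frac{i\binom Ki\binom{i-2}{r-1}\binom r{i-s}}{r\binom Kr\binom Ks}.$$
Second, there is a valid scheme in which every server sends packets of total size $L^\star(r)/K$ and needs to receive packets of total size exactly $\frac sK(1-\frac rK)$. Each of its packets is intended for at least $\max\{r,s-1\}$ and fewer than $r+s$ servers. Consequently,
$$\max\{r,s-1\}\,L^\star(r)\le s\Big(1-\frac rK\Big)\le(r+s)L^\star(r).\tag{1}$$

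### B. Topological Coded Distributed Computing with $t$-Port Switches

Each server has a single link, which leads to a switch. The switches may be linked to each other arbitrarily, and parallel links are allowed. Switches only copy and forward. Hence every bit travels along a tree that joins its sender to its recipients, and this tree does not depend on the data.

The load of a link is the size of the bits crossing it, with both directions added. The max-link communication load $D$ is the largest link load. By [5, Theorem 1], its minimum over all networks and schemes is
$$D^\star(r)=\frac{L^\star(r)}K+\frac sK\Big(1-\frac rK\Big).\tag{2}$$
From (1) and (2),
$$\frac{r+s}2L^\star(r)\le KD^\star(r)\le2s.\tag{3}$$

We now allow at most $t$ links at each switch. Let $S^\star(\epsilon)$ be the smallest number of such switches for which some network and some scheme achieve $D\le(1+\epsilon)D^\star(r)$. Our objective is to characterize $S^\star(\epsilon)$.

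## III. Main Results

### A. Optimal number of switches

**Theorem 1.** *Let $4\le t\le K$, $r\in[K-1]$, $s\in[K]$ and $\epsilon\in[0,1]$. Define*
$$\nu=\max\Big\{\epsilon,\frac{r+s}K\Big\},\qquad\Phi=\frac Kt\Big(1+\log_t\frac1\nu\Big).$$
*There is an absolute constant $c$ such that the following hold.*

*(a) $S^\star(\epsilon)\ge\Phi/22$.*

*(b) If $\epsilon\le4(r+s)/K$, and in particular if $\epsilon=0$, then $S^\star(\epsilon)\le c\,\Phi$.*

*(c) If $r\ge K^\gamma$ with $\gamma\in(0,1]$, then $S^\star(\epsilon)\le c\,\gamma^{-4}\Phi$.*

Theorem 1 can be read as a refinement of (2). Suppose that $r\ge K^\gamma$ and that $\beta K/t$ switches are available, where $2c\gamma^{-4}\le\beta\le\frac1{22}\log_t\frac K{r+s}$. By (a) and (c), the optimal max-link load $D$ satisfies
$$1+t^{-22\beta}\le\frac D{D^\star(r)}\le1+t^{-\gamma^4\beta/(2c)}.$$
By (b), it equals $D^\star(r)$ once $\beta\ge c\,(1+\log_t\frac K{r+s})$.

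It is enough to count links. A network with $V$ links has at least $V/t$ switches. Conversely, two switches that together use at most $t$ ports can be merged without increasing any load. After all such merges, every switch but one uses more than $t/2$ ports. Since $V\ge K\ge t$, the number of remaining switches is at most
$$4V/t+1\le5V/t.\tag{4}$$

Both constructions use the following building block. It applies the even splitting of [5] recursively and, in the spirit of [11], thins out the upper levels.

**Lemma 1.** *For every integer $P\ge1$ and real $m\ge1$, there is a network of $t$-port switches with $P$ terminals and at most $6P(1+\log_tm)$ links with the following property. Consider any multicast packets of total size at most $mD$, such that the size sent plus the size received at each terminal is at most $D$. Then the packets can be delivered with load at most $D$ on every link.*

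*Proof:* Let $u=\lfloor t/2\rfloor$. We define the network recursively for all $m>0$.

If $P\le u$, use one switch. If $P>u$ and $m\le1$, give each terminal its own switch and join these switches in a path. Each packet crosses each link at most once, so the loads are at most $D$.

Otherwise, attach the terminals to $\lceil P/u\rceil$ edge switches, at most $u$ to each. The edge switches are the terminals of each of $u$ copies of the network for $(\lceil P/u\rceil,m/u)$. Split every packet into $u$ equal pieces, and send one piece through each copy to the other edge switches that have a recipient. In each copy, a terminal sends and receives at most $uD/u=D$ in total, and the total size is at most $(m/u)D$. The load bound follows by induction.

Depth $i\ge1$ of the recursion is reached only if $u^i<P$ and $i<1+\log_um$. Each depth has $u^i\lceil P/u^i\rceil\le2P$ terminal links, and the final paths add at most $2P$ links. The total is at most $2P(3+\log_um)\le6P(1+\log_tm)$, because $u^3\ge t$. ∎

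*Proof of Theorem 1:*

*Achievability.* Use the scheme of [3] on the network of Lemma 1 with $P=K$ and $m=2K/(r+s)$. By (2) and (3), its traffic satisfies the hypotheses with $D=D^\star(r)$. By (4), for all parameters,
$$S^\star(\epsilon)\le S^\star(0)\le\frac{30K}t\Big(1+\log_t\frac{2K}{r+s}\Big).\tag{5}$$
In case (b) we have $2K/(r+s)\le8/\nu$. Also $1+\log_t(1/\nu)\ge1/2$, since $\nu<2$. Hence (5) is at most $120\,\Phi$, which proves (b). Part (c) is proved in Sections III-B and III-C.

*Converse.* Consider any valid scheme on a network with $V$ links, and discard bits that have no recipient. Let $\mathcal X_k$ be the set of bits sent by server $k$, and let $\mathcal Y_k$ be the set of bits delivered to it from other servers. Decodability gives $e_k:=\|\mathcal Y_k\|-a_k\ge0$. We call $E=\sum_ke_k$ the *excess download*.

We first show that two servers can share only a few bits. For $j\ne k$, the values that are needed by $j$ or $k$ and mapped by neither have size at least
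$$a_k+a_j-\frac sK(\mu_k+\mu_j)-\frac{s^2}{K^2}.$$
They are independent of the values mapped by $j$ and $k$. Given those mapped values, they are determined by the bits in $\mathcal Y_j$ and in $\mathcal Y_k\setminus(\mathcal X_j\cup\mathcal Y_j)$. Comparing sizes gives
$$\|\mathcal Y_k\cap(\mathcal X_j\cup\mathcal Y_j)\|\le\delta_k+\delta_j,\qquad\delta_k:=e_k+\frac sK\mu_k+\frac{s^2}{K^2}.\tag{6}$$
Note that $\sum_k\delta_k=E+s(r+s)/K$.

Fix an integer $\tau\ge0$. Call the delivery of a bit to $k$ *isolated* if no other server within distance $2\tau$ of $k$ sends or receives that bit. There are at most $t^{2\tau}$ such servers. By (6), the deliveries that are not isolated have total size at most $2t^{2\tau}\sum_k\delta_k$.

For an isolated delivery, take the first $\tau$ links on the route from the recipient back to the sender. For different isolated deliveries of one bit these sets of links are disjoint, since the recipients are more than $2\tau$ apart. Adding the loads of all links gives
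$$VD\ge\tau\Big[s\Big(1-\frac rK\Big)-2t^{2\tau}\Big(E+\frac{s(r+s)}K\Big)\Big].\tag{7}$$

Now assume that $D\le(1+\epsilon)D^\star(r)$. The server links give $KD\ge\sum_k(\|\mathcal X_k\|+\|\mathcal Y_k\|)\ge KD^\star(r)+E$. Together with (3), this yields
$$E\le2\epsilon s,\qquad D\le4s/K.\tag{8}$$

If $\nu\le1/24$, choose $\tau=\lfloor\frac12\log_t\frac1{24\nu}\rfloor$. The bracket in (7) is then at least $s(\frac{23}{24}-6\nu t^{2\tau})\ge s/2$. If $\nu>1/24$, choose $\tau=0$. In both cases $V\ge\tau K/8$ and
$$\log_t(1/\nu)\le2\tau+2+\log_424\le2\tau+5.$$
Since also $V\ge K$, we obtain $t\Phi\le2\tau K+6K\le22V$. The network has at least $V/t$ switches, which proves (a). ∎

The next bound shows that part (c) cannot hold with an absolute constant for all $r$.

**Theorem 2.** *In the setting of Theorem 1, if $\epsilon\le\frac1{8(r+s)}$, then*
$$S^\star(\epsilon)\ge\frac K{8(r+s)t}\log_t\frac K{8(r+s)^2}.$$

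*Proof:* Let $w=r+s$. We may assume $K\ge8w^2$. Put $\tau=\lfloor\log_t\frac K{8w^2}\rfloor$, and let $\mathcal N_k$ be the set of other servers within distance $\tau$ of $k$.

Given the values mapped in $\mathcal N_k\cup\{k\}$, the bits of $\mathcal Y_k$ sent from outside $\mathcal N_k$ determine further values of size at least $a_k-\frac sK\sum_{j\in\mathcal N_k}\mu_j$. So the bits that $k$ receives from $\mathcal N_k$ have size at most $e_k+\frac sK\sum_{j\in\mathcal N_k}\mu_j$. By (8), the sum of these sizes over $k$ is at most $E+t^\tau sr/K\le\frac{3s}{8w}$.

By (1), all bits sent have size at least $L^\star(r)\ge\frac{7s}{8w}$. Hence bits of total size at least $\frac s{2w}$ cross at least $\tau+1$ links each. The claim follows from $VD\ge\frac s{2w}(\tau+1)$ and $D\le4s/K$. ∎

### B. Description of the Lamplighter Network

We now prove Theorem 1(c). By part (b), we may assume $\epsilon>4(r+s)/K$, so that $\nu=\epsilon$. Set
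$$g=\lceil10/\gamma\rceil,\qquad d=1+\lceil4/\epsilon\rceil.$$
Then $g\ge10$, $d\ge5$ and $\log_td\le2+\log_t(1/\epsilon)$. Let $c_0$ be a large absolute constant. If $\ln K<c_0g^4\ln d$, then (5) is already $O(g^4\Phi)$. We therefore assume
$$\ln K\ge c_0g^4\ln d.\tag{9}$$

*Parameters.* Define
$$q=(2g)^g,\qquad C=\lceil14g\ln g\,\ln(2d)\rceil,\qquad b_0=(16q)^{C+1},$$
so that $\ln(2qb_0)=O(g^3\ln d)$. Let $n$ be the largest integer with $nq^nb_0\le K$, and put
$$M=nq^n,\qquad b=\lceil K/M\rceil,\qquad H=\lceil7n\ln g/C\rceil,\qquad\ell=nd.$$
For large $c_0$, (9) gives $2qb_0\le\sqrt K$, so $n\ge1$. Maximality of $n$ gives $K<2qb_0M$. Therefore
$$b_0\le b\le2qb_0,\qquad K\le bM\le2K.\tag{10}$$

Since $q^{2n}\ge M\ge\sqrt K$ and $\ln q\le g^2$, we have $n\ge\frac{c_0}4g^2\ln d$. Thus $n/g\ge\frac12\sqrt{c_0n}$ and $n/g\ge\frac{c_0}4\ln d$. Moreover, (9) gives $\ln(2b)=O(1/c_0)\cdot\frac{\ln K}g$ and $\ln n\le\ln\ln K\le c_0^{-1/4}\frac{\ln K}g$. For large $c_0$ it follows that
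$$n\ge g,\qquad8n^3d^2\le e^{n/(2g)},\qquad2bn\le K^{5/g}.\tag{11}$$

*An expander on the coordinates.* By Friedman's theorem [12], for every sufficiently large $n$ there are eight permutations of $\mathbb Z_n$ with the following property. Let $\Sigma$ be the list of these permutations and their inverses, and let $A$ be the average of the sixteen permutation matrices. Then $A$ has spectral norm at most $1/2$ on the vectors orthogonal to the constants. We take $c_0$ large enough for this to apply.

*Clusters.* Divide the servers as evenly as possible into $M$ clusters, each with at most $b$ servers. A cluster is indexed by $(p,x)$, where $p\in\mathbb Z_n$ is a position and $x=(x_i)_{i\in\mathbb Z_n}\in\mathbb Z_q^n$. Clusters have two kinds of neighbors.

- A *hop* leads from $(p,x)$ to $(p+1,x')$, where $x'$ agrees with $x$ outside coordinate $p$. This is the wrapped butterfly [13]. Each cluster has at most $2q$ hop neighbors.
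- Clusters $(p,x)$ and $(p',x')$ are *step neighbors* if some sequence of $C$ permutations from $\Sigma$ leads from $p$ to $p'$, and $x'$ agrees with $x$ outside the positions visited. This is a lamplighter graph [14] over the expander. The relation is symmetric, and each cluster has at most $16^Cq^{C+1}\le b_0$ step neighbors.

Each cluster thus has at most $2b$ neighbors. Neighbors are joined by parallel links, whose numbers are fixed in Section III-C so that each cluster has at most $16b$ external links. Inside each cluster we place the network of Lemma 1 with $m=17b$. Its terminals are the servers and the external links of that cluster.

The whole network has at most
$$102\,bM\big(1+\log_t(17b)\big)=O\big(K(1+g^3\log_td)\big)$$
links. By (4), it can be built from $O(g^3\Phi)$ switches. It remains to achieve the load $(1+\epsilon)D^\star(r)$ on it.

### C. Coded Distributed Computing through the Lamplighter Network

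The converse shows that nearby servers can share many packets only if they download more than they decode. We therefore let a server download $d$ packets for every $d-1$ symbols it decodes. The spare packet cancels the interference from nearby recipients. The remaining interference comes from distant recipients, and the file assignment makes it known to the server.

*Map phase.* A *label* is a tuple $f=(f_i)_{i\in\mathbb Z_n}$ with $f_i\in\mathbb Z_q^{g-1}$. Let $\mathcal F$ be the set of labels. Cluster $(p,x)$ *covers* $f$ if $x_i$ is an entry of $f_i$ for all but at most $4n/g$ indices $i$.

Divide the files into equal batches indexed by $(h,f)\in[K]\times\mathcal F$. Batch $(h,f)$ is mapped by server $h$ and by all servers in the clusters that cover $f$. At most $n\,2^ng^nq^{4n/g}=nq^{5n/g}$ clusters cover a label. By (11), the computation load is at most
$$1+bnq^{5n/g}\le2bnK^{5/g}\le K^{10/g}\le r.$$

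*The code.* A *line system* is a finite graph with no cycle of length at most $H+\ell$, whose edges are partitioned into paths on $\ell$ vertices, such that every vertex lies on exactly $d$ of these paths. We call the vertices *points* and these paths *lines*.

A path is *long* if it has at least $H$ edges and all its edges from the $H$-th onward belong to one line. A long path has fewer than $H+\ell$ edges. Since degrees are at most $2d$, at most $(2d)^H\ell$ long paths start at any point.

The next lemma gives a linear index code in the sense of [15]. Graphs of large girth were used for a different coding gap in [16].

**Lemma 2.** *In a line system, let some points be active, and let each active point request $d-1$ symbols of a common length. Suppose that an active point $\rho'$ knows the symbols of an active point $\rho$ whenever a long path leads from $\rho$ to $\rho'$. Then each line can be assigned one XOR of symbols so that every active point decodes its symbols from its $d$ lines.*

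*Proof:* Fix a point $\rho$ and a line $\lambda$ through it. Consider the paths from $\rho$ that begin with an edge of $\lambda$ and have between $1$ and $H-1$ edges, and let $\mathcal B$ be the set of their final points. Let $\mathcal L(\rho,\lambda)$ consist of $\lambda$ and all lines meeting $\mathcal B$. This set has two properties.

First, $\lambda$ is its only line through $\rho$. Another such line would contain a point of $\mathcal B$. This would give two different paths from $\rho$ to that point, and hence a cycle of length at most $H+\ell$.

Second, if $\rho'\notin\mathcal B\cup\{\rho\}$ lies on a line $\lambda'\in\mathcal L(\rho,\lambda)$, then a long path leads from $\rho$ to $\rho'$. If $\lambda'=\lambda$, follow $\lambda$. Otherwise, take a path that defines a point of $\mathcal B$ on $\lambda'$, stop at its first point on $\lambda'$, and continue along $\lambda'$ to $\rho'$. The stopping point is not $\rho$, by the first property. In both cases we obtain a path that begins with an edge of $\lambda$ and consists of at most $H-1$ edges followed by a segment of one line. It has at least $H$ edges because $\rho'\notin\mathcal B$, so it is long.

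Write $\lambda_0(\rho),\dots,\lambda_{d-1}(\rho)$ for the lines through an active point $\rho$, and $y_{\rho,1},\dots,y_{\rho,d-1}$ for its symbols. Assign to each line $\lambda$ the packet
$$Z_\lambda=\bigoplus_{(\rho,i):\ \lambda\in\mathcal L(\rho,\lambda_i(\rho))}y_{\rho,i}.$$

For $j\in[d-1]$, an active point $\rho'$ computes $Z_{\lambda_j(\rho')}\oplus Z_{\lambda_0(\rho')}$. By the first property, the only symbol of $\rho'$ in this sum is $y_{\rho',j}$. A symbol $y_{\rho,i}$ with $\rho\ne\rho'$ survives only if exactly one of the two lines belongs to $\mathcal L(\rho,\lambda_i(\rho))$. In that case $\rho'$ lies outside the corresponding set $\mathcal B$, so it knows $y_{\rho,i}$ by the second property. ∎

*Placing the code on the network.* A *state* is a triple $\omega=(p,x,f)$, consisting of a cluster $(p,x)$ and a label $f$. Let $\Omega$ be the set of all $M|\mathcal F|$ states. The cluster of a point $(\rho,\omega)$ below means the cluster of $\omega$.

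**Lemma 3.** *There are finite nonempty sets $\mathcal G\subseteq\mathcal P$ with $|\mathcal G|\ge|\mathcal P|/2$, and a line system on $\mathcal P\times\Omega$ with oriented lines, such that:*

1. *The clusters of adjacent points are equal or are step neighbors.*
2. *For each $i\in[\ell]$, every cluster contains the $i$-th point of the same number of lines.*
3. *If $\rho\in\mathcal G$ and a long path leads from $(\rho,\omega)$ to $(\rho',\omega')$, then the cluster of $\omega'$ covers the label of $\omega$.*

*Proof:* We take a random lift [17] of a fixed line system.

*Base system.* For any two degrees at least $2$, there are finite biregular bipartite graphs with those degrees and arbitrarily large girth [18]. Take one with degrees $d$ and $\ell$ and girth greater than $2(H+\ell)$. Let $\mathcal P$ be its side of degree $d$. For each vertex on the other side, join its $\ell$ neighbors in an oriented path.

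A cycle of length $z$ in the resulting graph, cut into maximal segments of these paths, gives a closed non-backtracking walk of length at most $2z$ in the bipartite graph. So we have a line system on $\mathcal P$.

*Moves.* In a state $(p,x,f)$, call the $g$-tuple $(x_i,f_i)$ *register* $i$. A *move* $(\alpha,\sigma,\alpha')\in\mathbb Z_g\times\Sigma\times\mathbb Z_g$ cyclically rotates register $p$ by $\alpha$, changes the position to $\sigma(p)$, and rotates register $\sigma(p)$ by $\alpha'$. It is a permutation of $\Omega$, and its inverse is the move $(-\alpha',\sigma^{-1},-\alpha)$.

Call a permutation $\pi$ of $\Omega$ *spreading* if the cluster of $\pi(\omega)$ covers the label of $\omega$ for every $\omega$. We claim that a composition $\pi$ of $J\ge7n\ln g$ independent uniform moves satisfies
$$\Pr[\pi\text{ is not spreading}]\le2n^2e^{-n/g}.\tag{12}$$

The total rotation of each register depends only on the moves and the initial position $p$. If register $i$ has a nonzero total rotation, then the new $x_i$ is an entry of the old $f_i$. It therefore suffices to show, for each fixed $p$, that more than $4n/g$ registers have total rotation zero with probability at most $2ne^{-n/g}$.

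The position performs the random walk with matrix $A$, and we apply the standard expander-walk estimate [19]. Write $A=\frac12\bar A+\frac12A'$, where all entries of $\bar A$ equal $1/n$ and $A'$ has spectral norm at most $1$. Fix a set $I$ of $\lceil n/g\rceil$ positions, and let $\Pi$ be the projection onto the other positions. Then $\Pi A\Pi$ has spectral norm at most $1-\frac1{2g}$. Hence the walk avoids $I$ with probability at most $\sqrt n\,e^{-J/(2g)}$.

There are at most $(eg)^{2n/g}$ sets $I$. Since $\ln g\ge2$, the probability that more than $n/g$ positions are unvisited is at most
$$\sqrt n\,\exp\Big(\frac ng\big(2+2\ln g-3.5\ln g\big)\Big)\le\sqrt n\,e^{-n/g}.$$

Given the walk, the total rotations of the visited registers are independent and uniform on $\mathbb Z_g$. By the Chernoff bound, at least $3n/g$ of them are zero with probability at most $(e^2/27)^{n/g}\le e^{-n/g}$. Adding the two probabilities proves (12).

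*Lift.* Assign to each oriented edge of the base system an independent composition of $C$ independent uniform moves. The reverse direction receives the inverse permutation, which has the same distribution. The permutation accumulated along a long path is then distributed as a composition of at least $HC\ge7n\ln g$ independent uniform moves.

Call $\rho\in\mathcal P$ *good* if this permutation is spreading for every long path from $\rho$. The definitions of $H$ and $C$ give $(2d)^H\le2d\,e^{n/(2g)}$. By (11) and (12), a point fails to be good with probability at most
$$(2d)^H\ell\cdot2n^2e^{-n/g}\le4n^3d^2e^{-n/(2g)}\le\tfrac12.$$
Fix an assignment for which the set $\mathcal G$ of good points contains at least half of $\mathcal P$.

For each base edge from $\rho$ to $\rho'$ with permutation $\pi$, join $(\rho,\omega)$ to $(\rho',\pi(\omega))$ for all $\omega$. Each base line lifts to $|\Omega|$ disjoint lines, and each new point lies on $d$ of the new lines. Cycles project to closed non-backtracking walks, so the girth does not decrease. We thus obtain a line system.

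Property 1 holds because each edge carries $C$ moves. Property 2 holds because the state of the $i$-th point runs once through $\Omega$ over the lifts of any base line. Finally, a long path projects to a non-backtracking walk with fewer than $H+\ell$ edges. This walk is therefore a path of the base system, and it is long. This gives property 3. ∎

*Shuffle and Reduce phases.* The intermediate values of batch $(h,f)$ for the outputs of server $k$ have size $s/(K^2|\mathcal F|)$. Split them into symbols indexed by $\mathcal G\times[d-1]$, each of size
$$\theta=\frac s{K^2|\mathcal F||\mathcal G|(d-1)}.$$
We deliver all these symbols to server $k$, even if it has mapped the batch. Different servers are treated separately when they share outputs.

For every $(h,j)\in[K]\times[b]$, run one instance of Lemma 2 on the line system of Lemma 3. Point $(\rho,(p,x,f))$ is active if $\rho\in\mathcal G$ and cluster $(p,x)$ has a $j$-th server. That server plays the point, and requests its $d-1$ symbols of batch $(h,f)$ indexed by $\rho$.

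Server $h$ has mapped every batch in this instance, so it can form all the packets. Property 3 and the Map phase provide the side information required by Lemma 2. Over all instances, each server requests each of its symbols exactly once. It therefore recovers all intermediate values of its outputs.

*Load on the server links.* Each instance has $|\mathcal P||\Omega|d/\ell$ packets of size $\theta$. By (10), the total size of all packets is
$$U=\frac{bM}K\cdot\frac{|\mathcal P|}{|\mathcal G|}\cdot\frac d{d-1}\cdot\frac s\ell\le\frac{5s}{nd}.\tag{13}$$
Each server sends $U/K\le\frac s{Kd}$. It plays $K|\mathcal G||\mathcal F|$ active points, so it receives at most $K|\mathcal G||\mathcal F|\,d\,\theta=\frac sK\cdot\frac d{d-1}$. The load on its link is thus at most
$$D_0:=\frac sK\Big(1+\frac2{d-1}\Big)\le\frac sK\Big(1+\frac\epsilon2\Big)\le(1+\epsilon)D^\star(r).\tag{14}$$
The last step uses $r/K\le\epsilon/4$ and $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$.

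*Transmission between clusters.* Each packet travels in two stages. We count repeated visits with multiplicity. Pruning a route to a tree can only lower the loads.

- The packet first goes from its sender's cluster to the cluster of the first point of its line. It makes $n$ hops that set the coordinates to their target values, and then fewer than $n$ hops to reach the target position.

  By property 2, the size sent from any cluster to any cluster is at most $bU/(KM)$. For an upper bound, assume equality for all pairs. The routing rule commutes with translations of $x$ and with simultaneous cyclic shifts of the position and the coordinates. These maps act transitively on the clusters, so all clusters carry the same traffic. By (13), the size entering a cluster and the size leaving it are each at most $2nbU/K\le2bD_0$.

- The packet then follows its line through step neighbors, and is handed to the server of every active point. By property 2, (10) and (13), the size entering a cluster and the size leaving it are each at most $\ell U/M\le5s/M\le5bD_0$.

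In total, a cluster exchanges a size of at most $14bD_0$ with its at most $2b$ neighbors. If two neighbors exchange a size $R$, join them by $\lceil R/D_0\rceil$ links and split their traffic evenly. Each such link has load at most $D_0$, and each cluster has at most $16b$ external links, as required in Section III-B.

*Transmission within a cluster.* Each visit of a bit to a cluster is a multicast among the terminals of that cluster. There are at most $17b$ terminals, and each sends and receives at most $D_0$ in total. Lemma 1 with $m=17b$ therefore bounds every internal load by $D_0$.

By (14), every link has load at most $(1+\epsilon)D^\star(r)$. Since $g\le11/\gamma$, this completes the proof of Theorem 1(c). ∎

### D. Discussions

*Coding gain on sparse networks:* On a single switch, balanced uncoded shuffling is within a factor $2$ of $D^\star(r)$. Under a switch budget the gain from coding is unbounded. Uncoded shuffling and the scheme of [3] both have $E=0$. For any such scheme, on any network with $V$ links, (7) gives
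$$VD\ge\frac s2\Big\lfloor\frac12\log_t\frac K{24(r+s)}\Big\rfloor.$$
For example, fix $t$ and $\epsilon>0$, and take $s=1$ and $r=\lceil\sqrt K\rceil$. With $O(K)$ switches, these schemes have load $\Omega(\log K)\,D^\star(r)$, while Theorem 1(c) achieves $(1+\epsilon)D^\star(r)$.

*Smaller computation loads:* For fixed $t$ and $\epsilon>0$, Theorem 1(c) gives $o(K\log K)$ switches as soon as $\ln r/(\ln K)^{3/4}\to\infty$. For fixed $t$, $r$, $s$ and $\epsilon\le\frac1{8(r+s)}$, Theorem 2 and (5) give $S^\star(\epsilon)=\Theta(K\log K)$. We do not determine the order in general when $r=K^{o(1)}$ and $\epsilon>4(r+s)/K$.

*Constants:* The new scheme has large constants and needs large $N$ and $T$, so it should be read as a scaling result. It offers no saving at $K=t^3/4$, where the $5K/t$ switches used in [5] are already order-optimal.

## IV. Conclusions

We refined the optimal max-link load of Wan, Ji and Caire by accounting for the switches that carry the shuffle. For integer $r<K$ and $4\le t\le K$, we determined within an absolute constant factor the number of $t$-port switches needed for the exact optimum. For $r\ge K^\gamma$ with $\gamma$ fixed, we determined the order of this number for every accuracy $\epsilon\in[0,1]$. In that regime, any fixed positive slack in the load reduces the number of switches to $O(K/t)$, with all coding done at the servers.
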